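# NO DETERMINISTIC STEP-SIZE RULE WITHOUT TRIAL STEPS ACCELERATES FORWARD–BACKWARD SPLITTING FOR A GRADIENT AND A MONOTONE BIFUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mapping attached to a system of generalized equilibrium problems composes forward–backward steps of different sizes. We ask whether unequal sizes can improve the order of convergence when the forward operator is the gradient of a convex function with condition number $\kappa$. They are known to do so when the backward operator is a subdifferential. We prove that they cannot for general monotone bifunctions in an infinite-dimensional Hilbert space. For large $\kappa$ and small $\varepsilon$, every deterministic rule that chooses positive steps from the previous iterates, function values and gradients needs, in the worst case, at least a constant multiple of $\kappa\log(1/\varepsilon)$ iterations to reach relative accuracy $\varepsilon$. A constant step attains this order. We also show that every periodic schedule whose normalized mean step exceeds an absolute constant diverges on some strongly monotone problem of this kind, and so does the silver schedule.

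*2020 Mathematics Subject Classification:* 47H05, 47J25, 49J40, 90C60.

*Key words and phrases:* Generalized equilibrium problem; forward–backward splitting; long steps; lower complexity bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. For $\kappa\ge1$, we write $\mathcal F_\kappa$ for the class of $\kappa^{-1}$-strongly convex functions $f:H\to\mathbb R$ with $1$-Lipschitzian gradient.

Given bifunctions $F_1,F_2:C\times C\to\mathbb R$, mappings $B_1,B_2:C\to H$ and numbers $\mu_1,\mu_2>0$, the system of Ceng and Yao [7] asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}F_1(x^*,x)+\langle B_1y^*,x-x^*\rangle+\frac1{\mu_1}\langle x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ F_2(y^*,y)+\langle B_2x^*,y-y^*\rangle+\frac1{\mu_2}\langle y^*-x^*,y-y^*\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.1}$$

The algorithm of Jeong [11] treats (1.1) through the mapping

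$$Q=T^{F_1}_{\mu_1}(I-\mu_1B_1)\,T^{F_2}_{\mu_2}(I-\mu_2B_2),$$

where $T^F_\mu$ is the resolvent of $F$.

If $F_1=F_2=0$ and $B_1=B_2$, then (1.1) is the system of Verma [18]. More generally, if $F_1=F_2=F$ and $B_1=B_2=B$, then the two factors of $Q$ differ only in their step sizes. Both are forward–backward steps for the problem of finding $p\in C$ with

$$F(p,y)+\langle Bp,y-p\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

This suggests a question. *If any number of such factors may be composed, with freely chosen step sizes, can (1.2) be solved essentially faster than with a single step size?*

For operators $B$ that are not gradients, linear examples already exclude this (see [3]). We therefore take $B=\nabla f$ with $f\in\mathcal F_\kappa$. Then (1.2) is a case of the inclusion

$$0\in Ap+\nabla f(p)\tag{1.3}$$

with $A$ maximal monotone, and the iteration reads

$$x_{n+1}=(I+\mu_nA)^{-1}(x_n-\mu_n\nabla f(x_n)),\quad n\ge0.\tag{1.4}$$

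For a constant step, the following is classical (see [4]).

**Theorem 1.1.** *Let $f\in\mathcal F_\kappa$ and let $A$ be maximal monotone. Then (1.3) has a unique solution $p$, and (1.4) with $\mu_n=1$ satisfies $\|x_n-p\|\le(1-\kappa^{-1})^n\|x_0-p\|$.*

For $A=0$, Grimmer [10] and Altschuler and Parrilo [1,2] found that occasional very long steps improve on constant ones. With $\rho=1+\sqrt2$ and $v$ the $2$-adic valuation, the silver schedule of [2] is

$$\mu_n=1+\rho^{\,v(n+1)-1}.\tag{1.5}$$

Bok and Altschuler [6] showed that the improvement survives a proximal step.

**Theorem 1.2** [6]. *Let $H=\mathbb R^d$, $f\in\mathcal F_\kappa$ and $A=\partial g$, where $g$ is proper, convex and lower semicontinuous. With the steps (1.5),*

$$(f+g)(x_n)-(f+g)(p)\le\frac{\rho}{4\sqrt2}\,n^{-\log_2\rho}\|x_0-p\|^2,\quad n=2^k-1,\ k\ge1.$$

*Moreover, a suitable schedule reduces the distance to $p$ by a factor $\varepsilon$ in $O(\kappa^{\log_\rho2}\log(1/\varepsilon))$ iterations, where $\log_\rho2\approx0.786$.*

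This covers the bifunctions $F(x,y)=g(y)-g(x)$. Lower bounds for $A=0$ and schedules fixed in advance were obtained recently, and the silver exponent is now known to be optimal there (see [12,13,19] and the references therein). To our knowledge, these give the best lower bound available for (1.4) with $f\in\mathcal F_\kappa$, leaving the exponent between $0.786$ and $1$.

We prove that the exponent is $1$, even when each step is chosen adaptively from the history of the iteration (Theorem 3.1 and Corollary 3.1). We also prove that schedules which spend too much time in long steps diverge on some problem (Theorem 3.2). These limitations are specific to (1.4), since momentum does accelerate on the same class (Remark 3.1).

The proof uses a resisting oracle in the sense of [14] and the interpolation conditions of [17]. Cutting the iteration into blocks at its long steps is also the starting point of Ma and Chen [13]. Our mechanism, however, relies on rotation. During short steps, $A$ makes the iterate circle the solution, while $A$ and $\nabla f$ exert opposite forces in auxiliary coordinates. A long step upsets this balance and lands at a point where monotonicity allows $A$ to deflect the iterate outwards. Every long step then increases the radius of the circular motion.

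## 2. Preliminaries

**Definition 2.1.** A *step-size rule* is a sequence of mappings $\Psi_n:(H\times\mathbb R\times H)^{n+1}\to(0,\infty)$, used in (1.4) through

$$\mu_n=\Psi_n\big((x_j,f(x_j),\nabla f(x_j))_{0\le j\le n}\big).$$

No regularity is assumed, and the rule may depend on $\kappa$ and on the required accuracy. Every fixed sequence of positive steps is such a rule.

**Assumption 2.1** [5]. The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [9,16]. *Under Assumption 2.1, put*

$$A_Fx=\{u\in H:F(x,y)\ge\langle u,y-x\rangle,\ \forall y\in C\}$$

*for $x\in C$, and $A_Fx=\emptyset$ otherwise. Then $A_F$ is maximal monotone and $T^F_\mu=(I+\mu A_F)^{-1}$.*

If $A:H\to H$ is monotone and Lipschitzian, then $F(x,y)=\langle Ax,y-x\rangle$ satisfies Assumption 2.1 on $C=H$, and $A_F=A$.

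The next lemma is due to Taylor, Hendrickx and Glineur [17] for finite families. We include a proof for arbitrary ones.

**Lemma 2.2.** *Let $(x_j,g_j,c_j)$ be a nonempty family in $H\times H\times\mathbb R$ such that*

$$c_l\ge c_j+\langle g_j,x_l-x_j\rangle+\|g_l-g_j\|^2\quad\text{for all }j,l.$$

*Then some convex $f_0:H\to\mathbb R$ with $\frac12$-Lipschitzian gradient satisfies $f_0(x_j)=c_j$ and $\nabla f_0(x_j)=g_j$ for all $j$.*

*Proof.* Put $z_j=x_j-2g_j$ and $d_j=c_j-\|g_j\|^2$. The hypothesis says that $d_l\ge d_j+\langle g_j,z_l-z_j\rangle$. Hence $\psi=\sup_j(d_j+\langle g_j,\cdot-z_j\rangle)$ is proper, convex and lower semicontinuous, with $\psi(z_j)=d_j$ and $g_j\in\partial\psi(z_j)$. Its Moreau envelope $f_0(x)=\min_z\{\psi(z)+\frac14\|x-z\|^2\}$ has the stated properties. □

**Lemma 2.3.** *Let $(x_j,u_j)$ be a nonempty family in $H\times H$, and suppose that for some $\sigma>0$,*

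$$\langle u_j-u_l,x_j-x_l\rangle\ge\sigma\|x_j-x_l\|^2\quad\text{for all }j,l.$$

*Then some maximal monotone $G$ satisfies $u_j\in Gx_j$ for all $j$. If also $\|u_j-u_l\|\le K\|x_j-x_l\|$ for some $K>0$ and all $j,l$, then $G$ can be chosen single-valued and Lipschitzian on $H$.*

*Proof.* The first assertion follows from Zorn's lemma. For the second, put $c=\sigma/K^2$. The mapping $x_j\mapsto x_j-2cu_j$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $R:H\to H$. Take $G=(I-R)/(2c)$. □

For a sequence $\{\mu_n\}$ of positive numbers and $L>0$, we write

$$W_n(L)=\sum_{k=0}^{n-1}\min\{\mu_k,L\}.$$

## 3. Main results

We fix the absolute constant $c_0=2^{152}$, which we have not tried to optimize.

**Theorem 3.1.** *Let $H$ be separable and infinite-dimensional, let $\kappa\ge c_0$, and let a step-size rule be given. Then there exist $f\in\mathcal F_\kappa$, a $\kappa^{-1}$-strongly monotone and maximal monotone operator $A$, and $x_0\ne0$ such that the solution of (1.3) is $p=0$ and the sequence (1.4) satisfies*

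$$\|x_n-p\|\ge e^{-6}e^{-c_0n/\kappa}\|x_0-p\|,\quad\forall n\ge0.\tag{3.1}$$

*Suppose in addition that one of the following holds:*

(i) *the values of the rule are bounded away from zero;*

(ii) *(3.1) is required only for $n\le N$, where $N$ is given.*

*Then $A$ can be chosen single-valued and Lipschitzian on $H$. In particular, $A=A_F$ for a bifunction satisfying Assumption 2.1.*

*Proof.* The proof has six steps. In Steps 1–5, $\{\mu_n\}$ is an arbitrary positive sequence, and we build a problem depending on two parameters

$$0<\delta\le2^{-8},\qquad0<\omega\le\delta^{18}.$$

In Step 6 we combine several of these problems. Put

$$\nu=\delta\omega,\quad\alpha=\delta^{-5}\omega,\quad\eta=2\delta^2\omega,\quad h=\delta^3,\quad\vartheta=1+h.$$

**Step 1.** *Construction of the trajectory.*

Let $X$ be a complex Hilbert space with orthonormal basis $e_0,e_1,\dots$. We regard it as a real Hilbert space, so that $\langle\mathrm i\xi,\xi\rangle=0$. Let $Y$ be the real space $\ell^2(\mathbb N_0\times\mathbb Z)$. We define points $x_n=(\xi_n,t_n)\in X\oplus Y$, where $\xi_0$ is any positive multiple of $e_0$ and $t_0=0$.

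Put $\lambda_n=\min\{1,\omega\mu_n\}$. Call step $n$ *short* if $\lambda_n<\delta$ and *long* otherwise. Let $\beta(n)$ be the number of long steps among $0,\dots,n-1$. The indices with a common value of $\beta$ form a *block*. Set

$$\xi_{n+1}=\begin{cases}\dfrac{1-2\delta\lambda_n}{1+2\delta\lambda_n+\mathrm i\lambda_n}\,\xi_n&\text{if step $n$ is short},\\[2ex]\xi_n+\dfrac{\lambda_n}4\big((1-\mathrm i)\xi_n+\|\xi_n\|e_{n+1}\big)&\text{if step $n$ is long}.\end{cases}\tag{3.2}$$

Thus $\xi_n$ is a nonzero vector in the complex span of $e_0,\dots,e_n$.

A long step $n$ *activates* the coordinate $(\beta(n),m)$ of $Y$ for which $\vartheta^m\le\|\xi_n\|<\vartheta^{m+1}$. Each coordinate is activated at most once. For $\iota=(\beta,m)$, set

$$t^\iota_{n+1}=\begin{cases}h\vartheta^m&\text{if step $n$ activates }\iota,\\[1ex]\max\left\{0,\dfrac{(1-2\nu\mu_n)t_n^\iota-\mu_n(\alpha-2\eta)\vartheta^m}{1+2\nu\mu_n}\right\}&\text{otherwise}.\end{cases}\tag{3.3}$$

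A coordinate equal to zero stays zero unless it is activated.

Let $\chi$ be the continuous function that equals $1$ on $[1,\vartheta]$, vanishes outside $(\vartheta^{-1},\vartheta^2)$, and is affine on the two remaining intervals. Define $\varphi_n\in Y$ by

$$\varphi_n^{(\beta,m)}=\begin{cases}\alpha\vartheta^m\chi(\vartheta^{-m}\|\xi_n\|)&\text{if }\beta=\beta(n),\\0&\text{otherwise}.\end{cases}$$

The intended values of $\nabla f$ and $A$ are

$$b_n=2\nu x_n-(0,\varphi_n),\qquad a_{n+1}=\frac{x_n-x_{n+1}}{\mu_n}-b_n.\tag{3.4}$$

Note that $x_n$ and $b_n$ depend only on $\mu_0,\dots,\mu_{n-1}$. To represent the solution, we add an index $*$. It forms a block of its own, and every vector with this index is zero.

**Step 2.** *Estimates for $\{\xi_n\}$.*

For a short step, we have

$$|1+2\delta\lambda_n+\mathrm i\lambda_n|^2\le(1+2\delta\lambda_n)^2(1+\delta\lambda_n)\le e^{5\delta\lambda_n}$$

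and $1-2\delta\lambda_n\ge e^{-5\delta\lambda_n/2}$. So (3.2) gives

$$e^{-5\delta\lambda_n}\le\frac{\|\xi_{n+1}\|}{\|\xi_n\|}\le1-2\delta\lambda_n,\qquad\|\xi_{n+1}-\xi_n\|\le2\lambda_n\|\xi_n\|.\tag{3.5}$$

Consequently,

$$\delta\|\xi_j-\xi_l\|\le\|\xi_j\|-\|\xi_l\|\quad\text{if $j\le l$ lie in one block}.\tag{3.6}$$

For a long step,

$$\|\xi_{n+1}\|^2=\Big(1+\frac{\lambda_n}2+\frac{3\lambda_n^2}{16}\Big)\|\xi_n\|^2,\qquad e^{\lambda_n/5}\le\frac{\|\xi_{n+1}\|}{\|\xi_n\|}\le\frac{13}{10}.\tag{3.7}$$

Next, we claim that

$$\|\xi_j-\xi_l\|\ge\frac\delta7\max\{\|\xi_j\|,\|\xi_l\|\}\quad\text{if $j,l$ lie in different blocks}.\tag{3.8}$$

This is clear if one index is $*$. Otherwise let $j<l$, and let $k+1$ be the first index of the block of $l$. The vector $\xi_l$ is a complex multiple of $\xi_{k+1}$. By (3.2) and (3.7), its coordinate along $e_{k+1}$ has modulus at least $\delta\|\xi_l\|/6$. The same coordinate of $\xi_j$ is zero. Hence $\|\xi_l\|\le6\delta^{-1}\|\xi_j-\xi_l\|$, and the triangle inequality gives (3.8).

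Finally, let $U_n$ be the sum of the sizes of the short steps before $n$. Then $U_n\le W_n(1/(2\omega))$. The sum of $\lambda_k$ over the long steps before $n$ is $\omega(W_n(1/\omega)-U_n)$. From (3.5) and (3.7), we get

$$\log\frac{\|\xi_n\|}{\|\xi_0\|}\ge\frac\omega5\Big[W_n\Big(\frac1\omega\Big)-(1+25\delta)W_n\Big(\frac1{2\omega}\Big)\Big].\tag{3.9}$$

**Step 3.** *There is $f\in\mathcal F_{1/\nu}$ with $f(x_j)=\nu\|x_j\|^2$ and $\nabla f(x_j)=b_j$ for all $j$, including $j=*$.*

Each $\varphi_j$ has at most three nonzero coordinates, and $\|\varphi_j\|\le2\alpha\|\xi_j\|$. The function $\chi$ is $2\delta^{-3}$-Lipschitzian. Using this within a block, and (3.8) between blocks, we obtain

$$\|\varphi_j-\varphi_l\|\le5\alpha\delta^{-3}\|\xi_j-\xi_l\|=5\delta^{-8}\omega\|\xi_j-\xi_l\|.$$

Put $g_j=\nu x_j-(0,\varphi_j)$ and $c_j=\frac\nu2\|x_j\|^2$. Since $\delta^{-16}\omega^2\le\delta\nu$, we have

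$$\|g_j-g_l\|^2\le(2\nu^2+50\delta\nu)\|x_j-x_l\|^2\le\frac\nu2\|x_j-x_l\|^2.$$

All coordinates of $\varphi_j$ and $t_l$ are nonnegative. Also $\langle\varphi_j,t_j\rangle=0$, because no coordinate $(\beta(j),m)$ is activated before step $j$. Therefore

$$c_l-c_j-\langle g_j,x_l-x_j\rangle=\frac\nu2\|x_l-x_j\|^2+\langle\varphi_j,t_l\rangle\ge\|g_l-g_j\|^2.$$

Take $f_0$ from Lemma 2.2 and put $f=f_0+\frac\nu2\|\cdot\|^2$.

**Step 4.** *For all $j,l\in\{*,1,2,\dots\}$,*

$$\langle a_j-a_l,x_j-x_l\rangle\ge\frac{3\nu}2\|x_j-x_l\|^2.\tag{3.10}$$

By (3.4), we can write $a_j=2\nu x_j+(\mathrm i\omega\xi_j+\pi_j,\,q_j)$, where

$$\begin{aligned}\pi_{n+1}&=\frac{\xi_n-\xi_{n+1}}{\mu_n}-2\nu(\xi_n+\xi_{n+1})-\mathrm i\omega\xi_{n+1},\\ q_{n+1}&=\frac{t_n-t_{n+1}}{\mu_n}-2\nu(t_n+t_{n+1})+\varphi_n.\end{aligned}\tag{3.11}$$

For a short step, (3.2) says exactly that $\pi_{n+1}=0$. A coordinate that is never activated vanishes in every $t_n$. Hence

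$$\langle a_j-a_l,x_j-x_l\rangle=2\nu\|x_j-x_l\|^2+\sum_{k\text{ long}}\Gamma_k(j,l),\tag{3.12}$$

where, with $\iota$ the coordinate activated by step $k$,

$$\Gamma_k(j,l)=(t_j^\iota-t_l^\iota)(q_j^\iota-q_l^\iota)+(\mathbf 1_{j=k+1}-\mathbf 1_{l=k+1})\langle\pi_{k+1},\xi_j-\xi_l\rangle.$$

We shall show that at most two terms of this sum are nonzero and that

$$\Gamma_k(j,l)\ge-\frac\nu4\|\xi_j-\xi_l\|^2.\tag{3.13}$$

Fix a long step $k$, with $\iota=(\beta(k),m)$. Dividing all vectors by $\vartheta^m$, we may suppose that $m=0$. Then $1\le\|\xi_k\|<\vartheta$ and $\|\xi_{k+1}\|\le2$. For the rest of this step, $t_n,q_n,\varphi_n$ denote the $\iota$-coordinates, and $\pi=\pi_{k+1}$. We record three facts.

(a) *The index $k+1$.* We have $t_{k+1}=h$ and $\varphi_k=\alpha$. Since $1/\mu_k\le\omega/\delta$,

$$q_{k+1}=\alpha-h/\mu_k-2\nu h\ge\alpha-\eta.$$

Put $\Delta=\xi_{k+1}-\xi_k$. By (3.2),

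$$\|\Delta\|^2=\frac3{16}\lambda_k^2\|\xi_k\|^2,\qquad\langle-\mathrm i\xi_{k+1},\Delta\rangle=\langle-\mathrm i\xi_k,\Delta\rangle=\frac{\lambda_k}4\|\xi_k\|^2.$$

Since $\lambda_k/\mu_k\le\omega$, (3.7) and (3.11) give

$$\|\pi\|\le2\omega,\qquad\langle\pi,\Delta\rangle\ge\Big(\frac14-\frac3{16}-2\delta\Big)\lambda_k\omega\|\xi_k\|^2\ge\frac{\delta\omega}{20}.$$

(b) *Indices $1\le l\le k$.* Here $t_l=0$ and $q_l=\varphi_{l-1}\in[0,\alpha]$. Suppose that $q_l>0$. Then $l-1$ lies in the block of $k$, and $1\le\|\xi_k\|\le\|\xi_l\|<\vartheta^2$. By (3.6), $\|\xi_l-\xi_k\|\le3\delta^2$. Thus (a) yields

$$\langle\pi,\xi_{k+1}-\xi_l\rangle\ge\frac{\delta\omega}{20}-6\delta^2\omega\ge0.\tag{3.14}$$

(c) *Indices $l>k+1$.* For $n\ge k+1$ we have $\varphi_n=0$. By (3.3) and (3.11), $q_{n+1}\le\alpha-2\eta$, with equality if $t_{n+1}>0$. Moreover,

$$\mu_nq_{n+1}\le t_n-t_{n+1}.$$

Suppose that $q_l>\alpha/2$, which holds in particular when $t_l>0$. Then $t_{l-1}>0$, so $t_{k+1},\dots,t_{l-1}$ are all positive. Thus $q_{n+1}>\alpha/2$ for $k+1\le n<l$. Summing the last inequality, we find

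$$\sum_{n=k+1}^{l-1}\omega\mu_n\le2\delta^5(h-t_l)<\delta.$$

Hence $t_l<h$, all these steps are short, and $l$ lies in the block of $k+1$. By (3.5),

$$\|\xi_l-\xi_{k+1}\|\le8\delta^5(h-t_l).\tag{3.15}$$

Now $\Gamma_k(j,l)=0$ when $t_j=t_l=0$. By (c), a nonzero term therefore requires $j$ or $l$ to lie in the block that starts at $k+1$. So at most two terms of the sum in (3.12) are nonzero.

To prove (3.13), we may assume by symmetry that $j\ne l$, $t_j\ge t_l$ and $t_j>0$. Then $j\ge k+1$, $l\ne k+1$ and $q_j\ge\alpha-2\eta$. Write $d=\|\xi_j-\xi_l\|$.

*Case 1: $1\le l\le k$ and $q_l>0$.* By (b) and (3.14), $\Gamma_k(j,l)\ge-2\eta h=-4\delta^5\omega$. By (3.8), $d\ge\delta/7$, so $\nu d^2/4\ge\delta^3\omega/196\ge4\delta^5\omega$.

In the remaining cases we assume that Case 1 does not apply. Then $q_l\le\alpha-2\eta$.

*Case 2: $j>k+1$.* Here $\Gamma_k(j,l)=(t_j-t_l)(q_j-q_l)\ge0$.

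*Case 3: $j=k+1$ and $q_l>\alpha/2$.* Then $l>k+1$. By (a) and (3.15),

$$\Gamma_k(j,l)\ge(h-t_l)(\eta-16\delta^5\omega)\ge0.$$

*Case 4: $j=k+1$ and $q_l\le\alpha/2$.* Then $t_l=0$. Since $\alpha h\nu=\omega^2/\delta\ge16\omega^2$, we get

$$\Gamma_k(j,l)\ge\frac{\alpha h}4-2\omega d\ge-\frac\nu4d^2.$$

This proves (3.13), and (3.10) follows from (3.12).

**Step 5.** *The sequence $\{x_n\}$ is generated by (1.4).*

By (3.10), Lemma 2.3 applies to the pairs $(x_j,a_j-\nu x_j)$ with $\sigma=\nu/2$. Put $A=G+\nu I$. This operator is maximal monotone and $\nu$-strongly monotone, and $a_j\in Ax_j$. Step 3 and (3.4) now give (1.4). The index $*$ shows that $0$ solves (1.3).

The points $x_j$ are distinct by (3.5) and (3.8). If we keep only $*$ and the indices up to $N$, the Lipschitz condition of Lemma 2.3 therefore holds automatically.

It also holds for the whole family if $\mu_n\ge\underline\mu>0$ for all $n$. Indeed, Step 4(c) shows that the vector $t_n$ has at most one nonzero coordinate, and (3.15) shows that $\|t_n\|\le\|\xi_n\|$. Also $\|b_n\|\le\|x_n\|$ by Step 3, and $\|\xi_n\|\le2\|\xi_{n+1}\|$. So (3.4) gives

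$$\|a_j\|\le(6/\underline\mu+4)\|\xi_j\|.$$

For $j\ne l$, (3.5) and (3.8) give

$$\|\xi_j-\xi_l\|\ge\min\{2\nu\underline\mu,\delta/7\}\max\{\|\xi_j\|,\|\xi_l\|\}.$$

These two estimates imply the Lipschitz condition. In either situation, $A$ can be chosen single-valued and Lipschitzian.

**Step 6.** *Proof of (3.1).*

Let $S=\lfloor\log_2\kappa\rfloor-8\ge144$. For each integer $s$ with $144\le s\le S$, use the construction above with

$$\omega_s=2^{-s},\qquad\delta_s=\max\{2^{-s/18},2^s/\kappa\},\qquad\|\xi_0^{(s)}\|=2^{s-S}.$$

These parameters are admissible, and $\nu_s=\delta_s\omega_s\ge\kappa^{-1}$. Summing two geometric series gives $\sum_s\delta_s\le1/8$, so

$$\prod_s(1+25\delta_s)\le23.\tag{3.16}$$

Identify $H$ with the orthogonal sum of the spaces of these constructions, and run them with common step sizes. Once $\mu_0,\dots,\mu_{n-1}$ are known, Step 1 determines

$$x_n=(x_n^{(s)})_s,\qquad\sum_s\nu_s\|x_n^{(s)}\|^2,\qquad(b_n^{(s)})_s.$$

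We give these to the rule as the $n$-th point, function value and gradient, and the rule returns $\mu_n$. This defines $\{\mu_n\}$ by induction.

Apply Steps 3 and 5 to this sequence in each summand, and take the direct sums of the resulting functions and operators. We obtain $f\in\mathcal F_\kappa$ and an operator $A$ of the required kind, for which the rule generates exactly $\{x_n\}$. Under (i) or (ii), we use the Lipschitzian operators of Step 5. In case (ii), the generated sequence agrees with $\{x_n\}$ up to index $N$.

Note that $\|x_0\|^2\le4/3$. Fix $n$. If $\|x_n\|\ge1$, then (3.1) holds. Otherwise $\log(\|\xi_n^{(s)}\|/\|\xi_0^{(s)}\|)\le S-s$ for every $s$, and (3.9) gives

$$W_n(2^s)\le(1+25\delta_s)W_n(2^{s-1})+5(S-s)2^s.$$

We iterate this inequality from $W_n(2^{143})\le2^{143}n$. By (3.16),

$$W_n(2^S)\le23\,(2^{143}n+10\cdot2^S).$$

Now use (3.9) for $s=S$, together with $\delta_S\le2^{-8}$ and $2^{-S}\le2^9/\kappa$:

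$$\log\|x_n\|\ge\log\|\xi_n^{(S)}\|\ge-5\delta_S2^{-S}W_n(2^S)\ge-\frac12\Big(\frac{c_0n}\kappa+10\Big).$$

Since $\|x_0\|<e$, this implies (3.1). □

**Corollary 3.1.** *Let $H$ be separable and infinite-dimensional, $\kappa\ge c_0$ and $0<\varepsilon\le e^{-12}$. Consider the problems (1.2) with $F$ satisfying Assumption 2.1 and $B=\nabla f$, $f\in\mathcal F_\kappa$. For every step-size rule, there are such a problem and a starting point for which at least*

$$\frac\kappa{2c_0}\log\frac1\varepsilon$$

*iterations are needed to obtain $\|x_n-p\|\le\varepsilon\|x_0-p\|$. The rule $\mu_n=1$ never needs more than $\lceil\kappa\log(1/\varepsilon)\rceil$ iterations.*

*Proof.* If $n<\kappa\log(1/\varepsilon)/(2c_0)$, then $e^{-6}e^{-c_0n/\kappa}>\varepsilon$. Apply Theorem 3.1 under (ii). The upper bound follows from Theorem 1.1 and Lemma 2.1. □

**Theorem 3.2.** *Let $H$ be separable and infinite-dimensional, let $\{\mu_n\}$ be a positive sequence, and put $\bar\mu(L)=\limsup_{n\to\infty}W_n(L)/n$. Suppose that $\bar\mu(L)>c_0$ for some $L$. Then there exist $\kappa$, $f\in\mathcal F_\kappa$, a strongly monotone and maximal monotone operator $A$, and $x_0$ for which the sequence (1.4) is unbounded.*

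*If $W_n(L)/n$ converges for every $L$, then $\|x_n\|\to\infty$ at least geometrically. If $\inf_n\mu_n>0$, then $A$ can be chosen single-valued and Lipschitzian on $H$.*

*Proof.* Put $\delta_s=2^{-s/18}$ for $s\ge144$. These numbers also satisfy (3.16). Since $\bar\mu$ is nondecreasing and $23\,\bar\mu(2^{143})\le23\cdot2^{143}<c_0$, there must be an $s\ge144$ with

$$\bar\mu(2^s)>(1+25\delta_s)\,\bar\mu(2^{s-1}).$$

Apply Steps 1–5 with $\delta=\delta_s$ and $\omega=2^{-s}$. By (3.9), $\limsup_n n^{-1}\log\|x_n\|>0$. If the truncated means converge, the same argument bounds the lower limit. The last assertion is in Step 5. □

**Corollary 3.2.** *Let $H$ be separable and infinite-dimensional, and let $\mu_1,\dots,\mu_N>0$ have arithmetic mean greater than $c_0$. Then there are a bifunction $F$ satisfying Assumption 2.1 on $H$ and a strongly convex $f$ with $1$-Lipschitzian gradient such that*

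$$Q=T^F_{\mu_1}(I-\mu_1\nabla f)\cdots T^F_{\mu_N}(I-\mu_N\nabla f)$$

*has a fixed point, but $\|Q^nx_0\|\to\infty$ for some $x_0$.*

*Proof.* Apply Theorem 3.2 to the periodic repetition of $\mu_N,\dots,\mu_1$, with $L=\max_j\mu_j$. The solution of (1.2) is fixed by $Q$. □

**Example 3.1.** Consider the silver schedule (1.5). Its steps are at least $\sqrt2$, and for each $L$ the sequence $\min\{\mu_n,L\}$ is periodic. The indices with $v(n+1)\ge j$ have density $2^{-j}$, so

$$\bar\mu(1+\rho^{j-1})\ge2^{-j}\rho^{j-1}\to\infty\quad\text{as }j\to\infty.$$

By Theorem 3.2, there are a smooth strongly convex $f$ and a Lipschitzian, strongly monotone $A$ for which the iterates tend to infinity at least geometrically. In the setting of Theorem 1.2, the same schedule gives $x_{2^k-1}\to p$.

**Remark 3.1.** Theorem 3.1 does not follow from a lack of information in the evaluations of $\nabla f$ and the resolvent. The acceleration of Nesterov [15] applies to the same class, by a standard argument (compare [8]). With $\tau=\kappa^{-1/2}$ and $z_0=x_0$, let

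$$\begin{cases}y_n=\dfrac{x_n+\tau z_n}{1+\tau},\qquad w_n=(1-\tau)z_n+\tau y_n,\\[1ex]z_{n+1}=(I+\tau^{-1}A)^{-1}(w_n-\tau^{-1}\nabla f(y_n)),\\ x_{n+1}=(1-\tau)x_n+\tau z_{n+1}.\end{cases}$$

Put $D(x)=f(x)-f(p)-\langle\nabla f(p),x-p\rangle$. Since $x_{n+1}-y_n=\tau(z_{n+1}-w_n)$, smoothness and strong convexity give

$$D(x_{n+1})\le(1-\tau)D(x_n)-\frac{\tau^3}2\|y_n-p\|^2+\tau\langle\nabla D(y_n),z_{n+1}-p\rangle+\frac{\tau^2}2\|z_{n+1}-w_n\|^2.$$

Monotonicity of $A$ gives

$$\langle\nabla D(y_n),z_{n+1}-p\rangle\le\tau\langle w_n-z_{n+1},z_{n+1}-p\rangle.$$

Together with $\|w_n-p\|^2\le(1-\tau)\|z_n-p\|^2+\tau\|y_n-p\|^2$, these inequalities show that $D(x_n)+\frac{\tau^2}2\|z_n-p\|^2$ is multiplied by at most $1-\tau$ in each iteration. Hence $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations suffice. Acceleration by momentum thus needs only the monotonicity of $A$, whereas acceleration by step sizes needs more.

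**Remark 3.2.** (a) The constant $c_0$ is far too large to be of numerical use. Our results determine the order of the complexity, and they leave open the least constant possible in Corollary 3.2.

(b) For a schedule fixed in advance and a finite horizon $N$, Lemmas 2.2 and 2.3 can be applied to finitely many data in their span. The example of Theorem 3.1 can then be taken finite-dimensional.

(c) Definition 2.1 includes neither randomized rules nor line searches that evaluate rejected trial points, and we make no claim about them.
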